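\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathbb F}
\def\cala{\mathcal A}
\def\calf{\mathcal F}
\def\calh{\mathcal H}
\def\call{\mathcal L}
\def\cals{\mathcal S}
\def\calt{\mathcal T}
\def\calv{\mathcal V}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal stopping and constrained BSDEs with one jump:\\
a proof from the Skorokhod condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuhrman, Pham and Zeni represented the value of a finite horizon optimal
stopping problem, in a Brownian filtration with square integrable data and a
continuous obstacle, in two ways: through the minimal solution of a backward
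stochastic differential equation (BSDE) with one sign-constrained jump, and
through a problem of intensity control. We give a short proof of both theorems
under their original assumptions, with no penalized equation and no
approximation of stopping times. The loss caused by an intensity adapted to the
Brownian motion is computed by Fubini's theorem, and the Skorokhod condition
shows that an explicit choice of intensity makes it arbitrarily small.
\end{abstract}

\noindent{\bf MSC Classification (2020):} 60H10, 60G40, 93E20.

\section{Introduction}

Fix a horizon $T>0$ and an $m$-dimensional standard Brownian motion $W$ on a
complete probability space $(\Omega,\calf,\P)$, with augmented natural
filtration $\F=(\calf_t)_{t\ge0}$. We use these spaces of processes on $[0,T]$:
\begin{enumerate}
\item $\calh^2$, the predictable processes $Z$ (scalar or $\R^m$-valued) with
$\E\int_0^T|Z_s|^2ds<\infty$;
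\item $\cals^2$, the real adapted c\`adl\`ag processes $Y$ with
$\E\sup_{t\le T}|Y_t|^2<\infty$;
\item $\cala^2$, the predictable nondecreasing $K\in\cals^2$ with $K_0=0$;
\item $\cals^2_c$ and $\cala^2_c$, the continuous elements of $\cals^2$ and
$\cala^2$.
\end{enumerate}
The data are a running reward $f$, an obstacle $h$ and a terminal reward $\xi$,
all real-valued, with
\begin{equation}\label{data}
f\in\calh^2,\qquad h\in\cals^2_c,\qquad \xi\in L^2(\Omega,\calf_T,\P),
\qquad \xi\ge h_T.
\end{equation}
If $\calt_t(\F)$ is the family of $\F$-stopping times not smaller than $t$, the
optimal stopping problem has value
\[
I_t=\esssup_{\tau\in\calt_t(\F)}\E\left[\int_t^{T\wedge\tau}f_s\,ds
+h_\tau1_{\tau<T}+\xi1_{\tau\ge T}\,\bigg|\,\calf_t\right].
\]
By El Karoui et al.\ \cite{EK}, under \eqref{data} exactly one triple
$(Y,Z,K)\in\cals_c^2\times\calh^2\times\cala_c^2$ solves the reflected BSDE
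\begin{gather}
Y_t+\int_t^TZ_s\,dW_s=\xi+\int_t^Tf_s\,ds+K_T-K_t,\qquad t\in[0,T],
\label{rbsde}\\
Y\ge h,\qquad \int_0^T(Y_s-h_s)\,dK_s=0,\label{skorokhod}
\end{gather}
and $Y_t=I_t$ a.s.\ for each $t$. The equality in \eqref{skorokhod} is the
Skorokhod condition.

Fuhrman, Pham and Zeni \cite{FPZ} showed that $Y$, killed at an independent
exponential time, is both the first component of the minimal solution of a BSDE
with a constrained jump and the value of an intensity control problem. The main
point is that bounded, strictly positive intensities come arbitrarily close to
this value. To prove it they penalize \eqref{rbsde}--\eqref{skorokhod}, transfer
the penalized equations to the enlarged space, identify each of them with a
restricted control problem, and apply the convergence theorem for the
penalization scheme from \cite{EK}.

Our aim is to replace these four steps by a direct estimate for the intensity
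\[
\nu_s=\exp\big(n(\varepsilon-Y_s+h_s)\big).
\]
For large $n$, the jump is then unlikely to occur where $Y-h$ exceeds
$\varepsilon$, and it is likely to occur before $K$ has grown appreciably,
because $K$ grows only where $Y=h$. The estimate takes Fubini's theorem, the
inequality $xe^{-nx}\le1/n$ and dominated convergence. From \cite{EK} the two
theorems need only the triple $(Y,Z,K)$, which already appears in the statement
of the first. The equality $Y=I$ is used for Corollary~\ref{cor} alone.

The replacement of stopping times by intensities goes back to Krylov \cite{Kr}.
Gy\"ongy and \v Si\v ska \cite[Theorem 2.2]{GS} prove equality of the
unconditional values, for intensities that may vanish, by a time change and by
adding a short exponential delay to a stopping time. Approximation of stopping
times is also the method of Szimayer \cite{Sz}, whose results Li, Liu and
Rutkowski \cite{LLR} extend by penalization. To obtain the theorems below along
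the lines of \cite{GS}, one would still have to pass through $Y=I$, make the
intensities strictly positive, and carry the result over to conditional values
in the enlarged filtration. The present argument needs none of these
reductions.

Several ingredients have precedents. The formula for the solution, the easy
bound $\bar Y'\ge J$ in Lemma~\ref{lem}, and the deduction of minimality from
the dual formula are from \cite{FPZ}. The uniqueness argument is the standard
one, see \cite[Remark 2.1]{KP}. The two terms in \eqref{loss} correspond to the
two optimality conditions for randomized stopping found by Cosso, D'Andolfi and
Dumitrescu \cite{CDD}. Intensities that are exponential in the distance from
the obstacle occur in entropy-regularized stopping, see Dong \cite{Do}. There
they are built from the value of a regularized problem, whereas we use $Y$
itself.

\section{Statement of the main results}

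Let $(\Omega',\calf',\P')$ carry an exponential random variable $\eta>0$ of mean
one, and let $(\bar\Omega,\bar\calf,\bar\P)$ be the completed product of
$(\Omega,\calf,\P)$ and $(\Omega',\calf',\P')$. Random elements on either factor
are regarded as defined on $\bar\Omega$. Put
\[
N_t=1_{\eta\le t},\qquad A_t=t\wedge\eta,
\]
and write $\bar\F=(\bar\calf_t)_{t\ge0}$ for the augmented filtration of
$(W,N)$. In this filtration $W$ is a Brownian motion and $A$ compensates $N$,
so that
\begin{equation}\label{comp}
\bar\E\int_{(0,T]}H_s\,dN_s=\bar\E\int_0^TH_s\,dA_s
\qquad\text{for all $\bar\F$-predictable }H\ge0.
\end{equation}
For processes on $\bar\Omega$ the spaces $\cals^2,\calh^2,\cala^2$ refer to
$\bar\F$ and $\bar\P$, and $\call^2$ consists of the real $\bar\F$-predictable
$U$ with $\|U\|_{\call^2}^2=\bar\E\int_0^T|U_s|^2dA_s<\infty$.

A \emph{solution} of the constrained BSDE is a quadruple
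$(\bar Y,\bar Z,\bar U,\bar K)\in\cals^2\times\calh^2\times\call^2\times\cala^2$
such that, $\bar\P$-a.s., for all $t\in[0,T]$,
\begin{equation}\label{cbsde}
\begin{split}
\bar Y_t+\int_t^T\bar Z_s\,dW_s+\int_{(t,T]}\bar U_s\,dN_s
={}&\xi1_{\eta\ge T}+\int_t^Tf_s1_{[0,\eta]}(s)\,ds\\
&+\int_{(t,T]}h_s\,dN_s+\bar K_T-\bar K_t,
\end{split}
\end{equation}
and
\begin{equation}\label{sign}
\bar U_t\le0,\qquad dA_t(\bar\omega)\,\bar\P(d\bar\omega)\text{-a.e.}
\end{equation}
It is \emph{minimal} if every solution $(\bar Y',\bar Z',\bar U',\bar K')$
satisfies $\bar Y\le\bar Y'$ on $[0,T]$, $\bar\P$-a.s. The three statements of
this section are those of \cite{FPZ}.

\begin{Theorem}\label{thm1}
Assume \eqref{data}. Then \eqref{cbsde}--\eqref{sign} has exactly one minimal
solution. In terms of the solution $(Y,Z,K)$ of
\eqref{rbsde}--\eqref{skorokhod}, it is
\begin{equation}\label{candidate}
\bar Y_t=Y_t1_{t<\eta},\qquad \bar Z_t=Z_t1_{t\le\eta},\qquad
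\bar U_t=(h_t-Y_t)1_{t\le\eta},\qquad \bar K_t=K_{t\wedge\eta}.
\end{equation}
\end{Theorem}

We turn to the control problem. The set $\calv$ of controls consists of the
bounded $\bar\F$-predictable processes
$\nu:\bar\Omega\times[0,\infty)\to(0,\infty)$. For $\nu\in\calv$, the stochastic
exponential of $\int(\nu-1)\,d(N-A)$ is
\begin{equation}\label{density}
L_t^\nu=\exp\left(\int_0^{t\wedge\eta}(1-\nu_s)\,ds\right)
(1_{t<\eta}+\nu_\eta1_{t\ge\eta}).
\end{equation}
On $[0,T]$ it is positive and bounded by $e^T(1\vee\sup\nu)$. It is therefore a
martingale, and $d\bar\P_\nu=L_T^\nu\,d\bar\P$ defines a probability equivalent
to $\bar\P$. Since $L^\nu$ has finite variation, $[L^\nu,W]=0$, and by Girsanov's
theorem $W$ is an $\bar\F$-Brownian motion under $\bar\P_\nu$ too. (The
compensator of $N$ on $[0,T]$ becomes $\int\nu\,dA$. This explains the word
intensity, but will not be used.) The reward and the value process are
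\[
R_t=\int_{t\wedge\eta}^{T\wedge\eta}f_s\,ds+h_\eta1_{t<\eta<T}
+\xi1_{\eta\ge T},
\qquad
J_t=\esssup_{\nu\in\calv}\bar\E_\nu[R_t\mid\bar\calf_t].
\]

\begin{Theorem}\label{thm2}
Assume \eqref{data}. The minimal solution of \eqref{cbsde}--\eqref{sign}
satisfies $\bar Y_t=J_t$, $\bar\P$-a.s., for each $t\in[0,T]$.
\end{Theorem}

At time zero the $\sigma$-algebras are trivial and $\bar Y_0=Y_0=I_0$, so the
two optimization problems have the same value.

\begin{Corollary}\label{cor}
Assume \eqref{data}. The minimal solution of \eqref{cbsde}--\eqref{sign}
satisfies
\[
\bar Y_0=\sup_{\tau\in\calt_0(\F)}\E\left[\int_0^{T\wedge\tau}f_s\,ds
+h_\tau1_{\tau<T}+\xi1_{\tau\ge T}\right]=\sup_{\nu\in\calv}\bar\E_\nu[R_0].
\]
\end{Corollary}

\section{Proofs}

In this section $(\bar Y,\bar Z,\bar U,\bar K)$ always denotes the quadruple
\eqref{candidate}. We show in turn that it is a solution, that $\bar Y=J$, and
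that it is the only minimal solution. Set $D=Y-h$. After a change on a
$\P$-null set, all paths of $D$ are continuous and nonnegative.

\begin{proof}[\bf Proof of Theorem \ref{thm1}, first part]
The quadruple lies in the required spaces because $(Y,Z,K)$ and $h$ do and
$1_{[0,\eta]}$ is predictable, and \eqref{sign} holds because $D\ge0$.
Equation \eqref{rbsde}, read between $t\wedge\eta$ and $T\wedge\eta$, is
\[
Y_{t\wedge\eta}+\int_t^T\bar Z_s\,dW_s
=Y_{T\wedge\eta}+\int_t^Tf_s1_{[0,\eta]}(s)\,ds+\bar K_T-\bar K_t.
\]
By \eqref{candidate}, for every $r\in[0,T]$,
\[
Y_{r\wedge\eta}=\bar Y_r+Y_\eta1_{\eta\le r}
=\bar Y_r+\int_{(0,r]}(h_s-\bar U_s)\,dN_s.
\]
Inserting this for $r=t$ and $r=T$ gives \eqref{cbsde}, since
$\bar Y_T=\xi1_{\eta\ge T}$ a.s.
\end{proof}

\begin{Lemma}\label{lem}
Let $(\bar Y',\bar Z',\bar U',\bar K')$ be any solution of
\eqref{cbsde}--\eqref{sign}, and let $t\in[0,T]$. For every $\nu\in\calv$,
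\begin{equation}\label{gap}
\bar Y_t'-\bar\E_\nu[R_t\mid\bar\calf_t]
=\bar\E_\nu\big[\bar K_T'-\bar K_t'-\bar U_\eta'1_{t<\eta\le T}
\,\big|\,\bar\calf_t\big]\ge0\qquad\text{a.s.}
\end{equation}
In particular $\bar Y_t'\ge J_t$ a.s.
\end{Lemma}

\begin{proof}[\bf Proof]
As $\eta\ne T$ a.s., \eqref{cbsde} can be written
\[
\bar Y_t'-R_t+\int_t^T\bar Z_s'\,dW_s
=\bar K_T'-\bar K_t'-\bar U_\eta'1_{t<\eta\le T}.
\]
The right side is nonnegative: $\bar K'$ is nondecreasing, and \eqref{sign}
together with \eqref{comp} for $H=(\bar U')^+$ gives $\bar U'_\eta\le0$ a.s.\ on
$\{\eta\le T\}$. The density $L_T^\nu$ is bounded, so all terms remain square
integrable under $\bar\P_\nu$, and $\bar\E_\nu\int_0^T|\bar Z_s'|^2ds<\infty$.
The Brownian integral thus has zero $\bar\P_\nu$-conditional mean given
$\bar\calf_t$, and \eqref{gap} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
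Fix $t\in[0,T]$. The lemma gives $\bar Y_t\ge J_t$, so it suffices to prove
$\bar\E[\bar Y_t-J_t]\le0$. For $\varepsilon>0$ and $n\ge1$ define
\[
\nu_s=\begin{cases}
e^{n(\varepsilon-D_s)},& t<s\le T,\\
1,&\text{otherwise},
\end{cases}
\qquad\qquad
G_s=\exp\left(-\int_0^s\nu_r\,dr\right).
\]
The process $\nu$ is $\F$-predictable and $0<\nu\le e^{n\varepsilon}$, so
$\nu\in\calv$. Since $L_t^\nu=1$, the probabilities $\bar\P_\nu$ and $\bar\P$
agree on $\bar\calf_t$. From $J_t\ge\bar\E_\nu[R_t\mid\bar\calf_t]$ and
\eqref{gap}, applied to \eqref{candidate}, we therefore get
\[
\bar\E[\bar Y_t-J_t]=\bar\E_\nu[\bar Y_t-J_t]
\le\bar\E_\nu\left[\int_{(t,T]}1_{s\le\eta}\,dK_s+D_\eta1_{t<\eta\le T}\right].
\]

We integrate out $\eta$, keeping $\omega\in\Omega$, and hence the paths of
$K,D,\nu,G$, fixed. By \eqref{density}, $L_T^\nu$ equals
$e^\eta\nu_\eta G_\eta$ on $\{\eta\le T\}$ and $e^TG_T$ on $\{\eta>T\}$. So under
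$L_T^\nu(\omega,\omega')\,\P'(d\omega')$ the variable $\eta$ has density
$\nu_sG_s$ on $[0,T]$, and for $s\le T$ the event $\{\eta\ge s\}$ has mass
$\int_s^T\nu_rG_r\,dr+G_T=G_s$. Fubini's theorem for nonnegative integrands
yields
\begin{equation}\label{loss}
\bar\E[\bar Y_t-J_t]\le\E\int_{(t,T]}G_s\,dK_s+\E\int_t^TD_s\nu_sG_s\,ds.
\end{equation}

The first term tends to zero as $n\to\infty$, for fixed $\varepsilon$. Indeed,
by \eqref{skorokhod} the finite measure $dK_s(\omega)\,\P(d\omega)$ is carried by
$\{D=0\}$. If $s\in(t,T]$ and $D_s(\omega)=0$, then by continuity
$D(\omega)\le\varepsilon/2$ on some interval $[s-\delta,s]\subset(t,T]$, where
$\delta>0$ does not depend on $n$. Hence
$G_s(\omega)\le\exp(-\delta e^{n\varepsilon/2})\to0$. As $0\le G\le1$, dominated
convergence applies.

The second term is at most $\varepsilon+T/n$. Indeed, $xe^{-nx}\le1/n$ for all
real $x$, and the choice $x=D_s-\varepsilon$ gives
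$D_s\nu_s\le\varepsilon\nu_s+1/n$ on $(t,T]$, while
$\int_t^T\nu_sG_s\,ds=G_t-G_T\le1$ and $G\le1$.

Letting $n\to\infty$ and then $\varepsilon\to0$ in \eqref{loss} proves
$\bar Y_t=J_t$ a.s.\ for the solution \eqref{candidate}. Its minimality, which
has not been used, is checked next.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}, conclusion]
Let $(\bar Y',\bar Z',\bar U',\bar K')$ be a solution. By Lemma~\ref{lem} and the
equality just proved, $\bar Y_t'\ge J_t=\bar Y_t$ a.s.\ for each $t\in[0,T]$.
Right continuity allows a single null set for all $t$, so \eqref{candidate} is
minimal.

If the primed solution is minimal as well, then $\bar Y'=\bar Y$, and
subtracting the two equations gives
\[
\int_0^t(\bar Z_s-\bar Z_s')\,dW_s+\int_{(0,t]}(\bar U_s-\bar U_s')\,dN_s
=\bar K_t-\bar K_t',\qquad t\in[0,T].
\]
The Brownian integral is thus a continuous martingale of finite variation. It
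vanishes, and $\bar Z=\bar Z'$ in $\calh^2$. The jump process
$H=\Delta(\bar K-\bar K')$ is predictable, is nonzero at only countably many
times on each path, and satisfies $H_\eta=\bar U_\eta-\bar U'_\eta$ on
$\{\eta\le T\}$. By \eqref{comp} and the continuity of $A$,
\[
\|\bar U-\bar U'\|_{\call^2}^2=\bar\E\int_{(0,T]}H_s^2\,dN_s
=\bar\E\int_0^TH_s^2\,dA_s=0.
\]
So the integral with respect to $N$ vanishes too, and $\bar K=\bar K'$.
\end{proof}

\end{document}
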